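# A Self-Contained Proof That Maximum Inseparability Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch-and-bound method of Eckstein and Goldberg for *maximum monomial agreement* seeks $k$ features whose exclusion makes positive and negative observations as inseparable as possible. They showed that this selection problem is $\mathcal{NP}$-hard, and that it has no polynomial time approximation scheme unless $\mathcal{NP}$ has randomized subexponential algorithms. The second statement rests on Khot's quasi-random PCP. We prove both statements from the $\mathcal{NP}$-completeness of 3-coloring, using only counting and elementary facts about polynomials. The proof uses neither the PCP theorem nor a low-degree testing theorem. It also excludes every constant approximation factor, under a weaker hypothesis.

## 1 Problem Statement and Introduction

Let the rows of $A\in\{0,1\}^{M\times N}$ be divided into positive observations $\Omega^+$ and negative observations $\Omega^-$. Two rows are *inseparable* with respect to a set $S$ of columns if they agree outside $S$. Write $\mathcal V(S)$ for the set of classes of this equivalence relation, and put
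$$
\hat\phi(S)=\sum_{V\in\mathcal V(S)}\min\{|V\cap\Omega^+|,\ |V\cap\Omega^-|\}.
$$
Given $k$, the *maximum inseparability* problem is to maximize $\hat\phi(S)$ subject to $|S|=k$. We denote the optimum by $\mathrm{OPT}$. A *$\rho$-approximation algorithm* returns a feasible $S$ with $\hat\phi(S)\ge \mathrm{OPT}/\rho$.

Eckstein and Goldberg [7, Theorems 2.4 and 2.5] proved that this problem is $\mathcal{NP}$-hard, and that it has no polynomial time approximation scheme (PTAS) unless
$$
\mathcal{NP}\subseteq\bigcap_{\epsilon>0}\mathrm{BPTIME}(2^{n^\epsilon}). \tag{1}
$$
Their report does not single out a main theorem, and we take this two-part hardness result to be the main one. Their other theorems concern the upper bound function and are reproved in Section 2.1.

Their reduction takes the incidence vectors of a graph's edges as positive rows, and equally many zero vectors as negative rows. Then $\hat\phi(S)$ counts the edges inside $S$. Exact hardness follows from the clique problem, while inapproximability is inherited from Khot's theorem on dense $k$-subgraph [10]. More recently, Rashkovits [11] derived constant-factor $\mathcal{NP}$-hardness of dense $k$-subgraph, assuming intermediate results of a 2026 OpenAI preprint on uniform sparsest cut. That paper also reports a different reduction by Czupor, which we have not seen.

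We avoid dense $k$-subgraph. Rows with many ones can encode constraints on many variables, and even conjunctions of such constraints. A constraint system with an inverse polylogarithmic gap is therefore enough, and one can be built and analyzed in about a page.

The existence of such systems goes back to Babai, Fortnow and Lund [4] and the scaled-down versions of their result [3, 8]. We borrow three ideas for the construction:

- certifying by division that a polynomial vanishes on a cube, from Ben-Sasson and Sudan [5];
- applying this certificate directly to 3-coloring, as in Amireddy *et al.* [1];
- self-correction with two crossing families of lines, from Rubinfeld and Sudan [12].

Our coloring equation is a variant of the usual polynomial encoding (see [6]). Representing variable–value pairs by selectable objects, and widening a gap by repetition, are also standard. Our contribution is the direct reduction to inseparability, together with an analysis in which one calculation replaces the separate low-degree test, local corrector and vanishing test.

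## 2 Branch and bound

Give the rows nonnegative weights $w$. For disjoint sets of columns $J$ and $C$, let $\mathrm{Cover}(J,C)$ consist of the rows that are $1$ throughout $J$ and $0$ throughout $C$, and put $w^\pm(J,C)=w(\mathrm{Cover}(J,C)\cap\Omega^\pm)$. Maximum monomial agreement asks to maximize $f(J,C)=|w^+(J,C)-w^-(J,C)|$. The subproblem $(J,C,E)$ of [7] allows the disjoint pairs $J'\supseteq J$, $C'\supseteq C$ that avoid the excluded columns $E$.

### 2.1 The upper bound function

**Definition 2.1.** *For $V\in\mathcal V(E)$, let $w_V^\pm=w(V\cap\mathrm{Cover}(J,C)\cap\Omega^\pm)$. The* inseparability *of the subproblem is $\phi(J,C,E)=\sum_V\min\{w_V^+,w_V^-\}$.*

**Theorem 2.2** ([7, Section 2.1]). *Every pair $(J',C')$ allowed in the subproblem satisfies*
$$
\begin{aligned}
f(J',C')&\le\max\Big\{\sum_V(w_V^+-w_V^-)_+,\ \sum_V(w_V^--w_V^+)_+\Big\}\\
&=\max\{w^+(J,C),w^-(J,C)\}-\phi(J,C,E).
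\end{aligned}
$$

*Proof.* The set $\mathrm{Cover}(J',C')$ is a union of classes and lies in $\mathrm{Cover}(J,C)$. Hence $w^+(J',C')-w^-(J',C')$ is a subsum of $\sum_V(w_V^+-w_V^-)$, which gives the inequality. For the equality, apply $(a-b)_+=a-\min\{a,b\}$ to each term. □

### 2.2 The branching problem

Greater inseparability thus gives a tighter bound, which is the reason for maximizing it when branching. The function $\hat\phi(S)$ is the special case $\phi(\emptyset,\emptyset,S)$ with unit weights, so the results below also apply to the general branching problem.

A *constraint system* consists of variables with values in a finite set $\Sigma$, where $|\Sigma|\ge2$, and a list of $m\ge1$ constraints, possibly with repetitions. Each constraint involves at most $r$ variables and is given by its satisfying assignments. The *defect* of the system is the least fraction of constraints violated by an assignment.

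**Lemma 2.3.** *Given a constraint system and an integer $p\ge1$, one can construct an instance of maximum inseparability in time $(m|\Sigma|^r)^{O(p)}$ such that*
$$
\mathrm{OPT}\le\Big(1-\frac{\delta}{r+1}\Big)^p m^p,
$$
*where $\delta$ is the defect of the system. If $\delta=0$, then $\mathrm{OPT}=m^p$.*

*Proof.* Discard unused variables. Let $c_v$ be the number of constraints involving the variable $v$, and set $k=\sum_v c_v\le rm$. The columns are divided into disjoint groups:

- a *block* $B(v,a)$ of $c_v$ columns, for each variable $v$ and value $a\in\Sigma$;
- a *tag* $T_\tau$ of $k+1$ columns, for each of the $m^p$ ordered $p$-tuples $\tau$ of constraints.

We specify rows by the positions of their ones. For each $\tau$, create one negative row $T_\tau$. For each assignment $\sigma$ to the variables of $\tau$ that satisfies all of its constraints, create a positive row
$$
T_\tau\cup\bigcup_{v\text{ in }\tau}B(v,\sigma(v)).
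$$
This takes the stated time.

Let $|S|=k$, and define the lists $L_v=\{a\mid B(v,a)\subseteq S\}$. No tag fits inside $S$, so rows belonging to different tuples are separable, and each class has at most one negative row. Consequently, $\hat\phi(S)$ *is the number of tuples that can be satisfied with values from the lists.* If $\delta=0$, the blocks of a satisfying assignment form a set $S$ of size $k$ with $\hat\phi(S)=m^p$.

For general $S$, call a constraint *dead* if it cannot be satisfied with values from the lists, and let $\ell$ be the number of dead constraints. Then $\hat\phi(S)\le(m-\ell)^p$. Since $\sum_v c_v|L_v|\le k=\sum_v c_v$, we have
$$
\sum_{v:\,|L_v|\ge2}c_v\ \le\sum_{v:\,L_v=\emptyset}c_v\ \le\ r\ell .
$$
The last inequality holds because every constraint involving an empty list is dead.

Now give each variable a value from its list, or any value if the list is empty. A violated constraint is either dead or involves a variable with $|L_v|\ge2$. Thus $\delta m\le \ell+r\ell$, and the bound follows. □

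**Theorem 2.4.** *Maximum inseparability is $\mathcal{NP}$-hard.*

*Proof.* Graph 3-colorability is $\mathcal{NP}$-complete [9], and is a constraint system with $|\Sigma|=3$ and $r=2$. Lemma 2.3 with $p=1$ gives $\mathrm{OPT}=m$ exactly when the graph is 3-colorable. □

For inapproximability, we encode the same graph by a system with a larger defect.

**Theorem 2.5.** *If maximum inseparability has a polynomial time $\rho$-approximation algorithm for some constant $\rho\ge 1$, then $\mathcal{NP}\subseteq\mathrm{DTIME}(2^{O(\log^6 n)})$. In particular, it has no PTAS unless* (1) *holds.*

*Proof.* Let $G$ be a graph on $n\ge2$ vertices. After adding isolated vertices, identify its vertex set with $\{0,1\}^d$, where $d=\lceil\log_2 n\rceil$. Let $q$ be the least power of $3$ with $q-1>10d$, and let $\mathbb F$ be the field of order $q$. Since $\sum_{t\in\mathbb F}t^j=0$ for $0\le j<q-1$, every univariate polynomial $P$ of degree less than $q-1$ satisfies
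$$
P(0)=-\sum_{t\ne0}P(t). \tag{2}
$$
We also use the fact that every function from a Boolean cube to $\mathbb F$ extends to a unique multilinear polynomial.

*The system.* Write points of $\mathbb F^{2d}$ as $z=(x,y)$, with $x,y\in\mathbb F^d$. Let $e(z)$ be the multilinear extension of the $0/1$ adjacency function of $G$, and define
$$
R(z;\alpha,\beta,\gamma_1,\dots,\gamma_{2d})=e(z)\big((\alpha-\beta)^2-1\big)-\sum_{i=1}^{2d}(z_i^2-z_i)\gamma_i .
$$
The variables of the system are the entries of tables $\chi:\mathbb F^d\to\mathbb F$ and $g_1,\dots,g_{2d}:\mathbb F^{2d}\to\mathbb F$. Abbreviate
$$
\pi(z)=\big(\chi(x),\chi(y),g_1(z),\dots,g_{2d}(z)\big).
$$
For all $z,u\in\mathbb F^{2d}$, including $u=0$, impose the following constraint.

> $K(z,u)$: each coordinate of $t\mapsto\pi(z+tu)$ is given by a polynomial of degree at most $4d$, and $R(z+tu;\pi(z+tu))=0$ for all $t\in\mathbb F$.

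There are $m=q^{4d}$ constraints, each on at most $r=(2d+2)q$ variables. Their satisfying assignments can be listed in time $(mq^r)^{O(1)}$ by enumeration and interpolation.

*If $G$ is 3-colorable, the defect is zero.* Color $G$ with the subfield $\mathbb F_3$, and let $\chi$ be the multilinear extension of the coloring. Distinct colors differ by $\pm1$, so
$$
e(z)\big((\chi(x)-\chi(y))^2-1\big)
$$
vanishes on $\{0,1\}^{2d}$. This polynomial has degree at most $4d$. Successive division by the polynomials $z_i^2-z_i$ writes it as $\sum_i(z_i^2-z_i)g_i(z)$ plus a multilinear remainder, with $\deg g_i\le4d$. The remainder vanishes on the cube, so it is zero. These tables satisfy every constraint.

*If the defect is less than $1/(6q)$, then $G$ is 3-colorable.* Fix tables that violate a fraction $\delta<1/(6q)$ of the constraints. Guided by (2), define the value *predicted* at $z$ from the direction $u$ by
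$$
\pi_u(z)=-\sum_{t\ne0}\pi(z+tu).
$$
We claim that for **every** $z$, and independent uniform $u,v\in\mathbb F^{2d}$,
$$
\Pr\big[\pi_u(z)=\pi_v(z)\ \text{ and }\ R(z;\pi_u(z))=0\big]\ \ge\ 1-2q\delta\ >\ \tfrac23. \tag{3}
$$

To prove this, choose a third independent uniform vector $h$, and consider the two families of constraints
$$
K(z+sv,\ u+sh)\quad(s\ne0),\qquad\qquad K(z+tu,\ v+th)\quad(t\ne0).
$$
Each of these $2(q-1)$ constraints has a uniformly distributed index pair, so all of them hold with probability at least $1-2q\delta$. Suppose that they do, and put
$$
P(t)=-\sum_{s\ne0}\pi(z+sv+tu+sth).
$$
By the first family, $P$ is a vector of polynomials in $t$ of degree at most $4d$. By the second family and (2), applied in the variable $s$, we have $P(t)=\pi(z+tu)$ for each $t\ne0$. Hence
$$
\pi_v(z)=P(0)=-\sum_{t\ne0}P(t)=\pi_u(z).
$$
The second family also shows that the polynomial $R(z+tu;P(t))$ vanishes at every $t\ne0$. Its degree is at most $2d+8d<q-1$, so it vanishes at $t=0$ as well. This proves (3).

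For a vertex $x$, let $X_x$ denote the random value $-\sum_{t\ne0}\chi(x+tu')$, with $u'$ uniform in $\mathbb F^d$, and let $\kappa(x)$ be a most likely value of $X_x$. The first two coordinates of $\pi_u(x,y)$ are distributed as $X_x$ and $X_y$, respectively. By (3) at $z=(x,x)$,
$$
\Pr[X_x=\kappa(x)]\ \ge\ \sum_{a\in\mathbb F}\Pr[X_x=a]^2\ >\ \tfrac23 .
$$

Now let $z=(x,y)$ be an edge. Each of the following events fails with probability less than $1/3$: the first coordinate of $\pi_u(z)$ is $\kappa(x)$; its second coordinate is $\kappa(y)$; and $R(z;\pi_u(z))=0$. Some $u$ therefore satisfies all three. As $z$ is Boolean and $e(z)=1$, we obtain $(\kappa(x)-\kappa(y))^2=1$.

Thus $\kappa(x)-\kappa(y)=\pm1$ on every edge. Composing $\kappa$ with any $\mathbb F_3$-linear map $\mathbb F\to\mathbb F_3$ that fixes $1$ gives a proper 3-coloring.

*Conclusion.* Apply Lemma 2.3 to this system with $p=6q(r+1)\lceil\rho\rceil$. If $G$ is 3-colorable, then $\mathrm{OPT}=m^p$. Otherwise,
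$$
\mathrm{OPT}\le\Big(1-\frac1{6q(r+1)}\Big)^p m^p\le\exp(-\rho)\,m^p<m^p/\rho .
$$
A $\rho$-approximation algorithm therefore returns a set of value at least $m^p/\rho$ exactly when $G$ is 3-colorable. Since $q=O(d)$, $r=O(d^2)$ and $p=O(d^3)$, the total running time is
$$
(mq^r)^{O(p)}\le 2^{O(\log^6 n)}.
$$
The first assertion follows from the $\mathcal{NP}$-completeness of 3-colorability. A PTAS supplies such an algorithm with $\rho=2$, and $\log^6n=o(n^\epsilon)$ for every $\epsilon>0$, so a PTAS implies (1). A bounded-error randomized PTAS gives a bounded-error algorithm with the same running time, and so also implies (1). □

## 3 Comparison of the proofs

For exact $\mathcal{NP}$-hardness alone, the clique reduction of [7] is already very short, and we do not claim to improve on it. The simplification is in the full result, including inapproximability. The deduction in [7] is brief because it invokes Khot's 47-page paper [10], which in turn uses the inapproximability of the minimum distance of a code, low-degree testing, a sum-check protocol and Fourier analysis. Lemma 2.3 and the proof of Theorem 2.5 replace that whole chain, and the only complexity result they import is the $\mathcal{NP}$-completeness of 3-coloring. In particular, we never need to show that the tables are close to multivariate polynomials.

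The route through dense $k$-subgraph does give one thing that ours does not: its hard instances have at most two ones per row. This restriction is not part of the theorems stated in [7].

Finally, a reader willing to use the PCP theorem can get more from Lemma 2.3. That theorem [2] (see also [1, Theorem 2.2]) provides constants $r$ and $\delta_0>0$, and a polynomial time map from graphs to Boolean constraint systems with at most $r$ variables per constraint. The defect is $0$ for 3-colorable graphs and at least $\delta_0$ for all others. Taking $p$ to be a large constant then shows that maximum inseparability is $\mathcal{NP}$-hard to approximate within every constant factor. Nothing in Section 2 depends on this remark.
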